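# Long-Time Accuracy of Graphon Sampling for Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphon defines two systems of $N$ finite-state particles with pairwise interactions. One lives on the weighted graph that discretizes the graphon, the other on a random graph whose edges are drawn independently from it. They are usually compared through their common mean field limit, which both may leave after a time of order $\log N$. We ask how long they stay close to each other. We assume that rates are bounded, that one particle moves at a time, and that the initial state and the observable are chosen before the graph is drawn. We assume neither stability of the limit nor regularity of the graphon.

For dense graphs and $t\ge1$, the expectations of a bounded observable of the trajectory on $[0,t]$ differ by $\mathcal O(t/\sqrt N)$, in root mean square over the graph. Suppose moreover that the possible transitions form an irreducible chain and that each also occurs spontaneously, at a rate bounded below. Then the difference is $\mathcal O(\sqrt{t/N})$ for bounded observables of the configuration at time $t$. Both rates are attained in the worst case, and the horizons $\sqrt N$ and $N$ cannot be improved even for population averages. The upper bounds have versions for graphs with degrees of order $d\ge\sqrt N$.

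**Key words:** graphon, interacting particle systems, random graph, long-time behavior, relative entropy

## 1. Introduction

Graphons describe the connections of large heterogeneous populations in models of epidemics, load balancing and opinion formation. A graphon $G$ yields a system of $N$ particles in two natural ways. Under *deterministic sampling*, particles $k$ and $l$ interact with weight $G(k/N,l/N)$. Under *stochastic sampling*, this number is the probability that they are joined by an edge. Allmeier and Gast (2024) compare both systems with an integro-differential equation, the graphon mean field approximation. At a fixed time, their bias bounds are $\mathcal O(1/N)$ for the first system and $\mathcal O(\sqrt{\log N/N})$ for the second.

Bounds of this kind rest on Grönwall's lemma, so their constants grow exponentially in time. This growth is real: a system started at an unstable equilibrium can leave its deterministic limit in a time of order $\log N$. From then on, the limit says nothing about how the two systems compare, and one may expect the instability to amplify the randomness of the graph as well. This leads to our question.

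> For how long can the random graph be replaced by its weights, whether or not the mean field approximation is still valid?

The answer matters because the weighted system is much easier to study. For a block model it is a population process of fixed dimension, whereas the state counts on the random graph are in general not Markovian.

### 1.1. Contributions

For an observable $F$ with values in $[0,1]$, let $\mathcal E(F)$ be the root mean square difference between its expectation on the sampled graph and its expectation in the weighted system. Consider dense graphs, bounded rates and $t\ge 1$, with $F$ and the initial state fixed before sampling. We prove that

$$
\mathcal E(F)=\begin{cases}\mathcal O\big(t/\sqrt N\big)&\text{for every model, if } F \text{ depends on the trajectory on }[0,t],\\[1mm] \mathcal O\big(\sqrt{t/N}\big)&\text{for noisy models, if } F \text{ depends on the configuration at time } t.\end{cases}
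$$

A model is *noisy* if its possible transitions form an irreducible chain and each of them also occurs unilaterally, at a rate bounded below. The noise may be weak, and the mean field dynamics may be unstable, periodic or chaotic. The constants do not depend on $t$, and $F$ may be any function of all $N$ particles. For degrees of order $d\geq\sqrt N$, the two bounds become $t\sqrt N/d$ and $\sqrt{Nt}/d$.

Two examples show that the dense rates are sharp in the worst case. They also show that population averages can differ by a constant at times of order $\sqrt N$ and $N$, respectively.

The proofs do not use the mean field limit. An observer who does not know the graph sees a weighted system whose weights are the posterior probabilities of the edges. The two systems therefore separate only as fast as the particles reveal information about the edges. In the dense case, the trajectory on $[0,t]$ carries $\mathcal O(t)$ units of such information. The current configuration of a noisy model carries only $\mathcal O(1)$ units up to time $N$.

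### 1.2. Organization

Section 2 defines the two systems and the sampling error. Section 3 states the results, and Section 4 gives the examples that show their sharpness. The main proofs are in Section 5. Two technical lemmas are proved in the appendix.

### 1.3. Related Work

**Bounded Time Horizons.** Besides Allmeier and Gast (2024), the closest error bounds are those of Keliger and Ráth (2024) and Dionigi and Keliger (2025). The latter obtain the sharp order $N^{-1/2}+1/d$ for block averages in stochastic block models with nearly homogeneous initial conditions, with constants that depend on time. For diffusions, Oliveira and Reis (2019) and Coppini et al. (2020) compare the random graph with its average at the level of large deviations, again on a fixed interval.

**Long Time Horizons.** Delattre et al. (2016) reach times $c\log N$ for diffusions on graphs with nearly constant degrees. They explain why such a degree condition cannot give more, and ask which further conditions keep the system close to its complete graph version. Longer horizons have been obtained through stability or contraction of the limit, for instance by Coppini (2022), Agathe-Nerine (2022) and Bayraktar and Wu (2022). For their models these results can reach later times than ours. We know of no earlier comparison on polynomial time scales that holds for all models of the class.

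**Inference and Filtering.** For linear models, Delattre and Fournier (2016) and Chevallier et al. (2024) estimate the density of a hidden random graph from trajectories of length much larger than $\sqrt N$. Theorem 1 meets this time scale from below. Bresler and Nagaraj (2018) study whether a single equilibrium sample of an Ising model reveals its graph.

We borrow three tools: the expression of relative entropy as a filtering error (see Atar and Weissman 2012), Markovian projection (Gyöngy 1986), and the idea that a filter which forgets its past is robust to model errors (Chigansky and van Handel 2007). Theorem 3 applies the inequality of Finner (1992) in the manner of the read-$k$ bounds of Gavinsky et al. (2015).

## 2. Particle Systems Sampled from a Graphon

### 2.1. The Interaction Model

We use the model of Allmeier and Gast (2024) with an additional degree scale $d\in[1,N]$. Their dense setting is $d=N$. Each particle $k\in[N]$ has a state in a finite set $\mathcal S$. Given a symmetric matrix $W\in[0,1]^{N\times N}$, let $S^W$ be the Markov chain on $\mathcal S^N$ in which, from configuration $\sigma$, particle $k$ moves to state $s\ne\sigma_k$ at rate

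$$
\lambda^W_{k,s}(\sigma)=r^{\rm uni}_{k,\sigma_k\to s}+\frac1d\sum_{l\ne k}W_{kl}\,r^{\rm pair}_{k,l,\sigma_k\to s,\sigma_l}.\tag{1}
$$

The first term describes unilateral transitions, and the second describes transitions triggered by another particle. Coefficients with $s=\sigma_k$ are zero.

### 2.2. The Two Sampling Methods

Let $G:(0,1]^2\to[0,1]$ be symmetric. Set $P_{kk}=0$ and

$$
P_{kl}=\frac dN\,G(k/N,l/N)\qquad(k\neq l).
$$

The *weighted system* is $S^P$. For the pairs $e=\{k,l\}$, draw independent variables $A_e=A_{kl}=A_{lk}\sim\mathrm{Bernoulli}(P_e)$. The *sampled system* is $S^A$. The graph is drawn once and then kept fixed. Unless we condition on $A$, the law of $S^A$ includes the randomness of the graph.

### 2.3. The Sampling Error

An *observable on $[0,t]$* is a measurable function $F$ of the trajectory $S_{[0,t]}$ with values in $[0,1]$. It may depend on $N$ but not on $A$. Its sampling error is

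$$
\mathcal E(F)=\Big(\mathbb E\Big[\big(\mathbb E[F(S^A)\mid A]-\mathbb E[F(S^P)]\big)^2\Big]\Big)^{1/2}.
$$

It splits into a variance and a squared mean:

$$
\mathcal E(F)^2=\operatorname{Var}\big(\mathbb E[F(S^A)\mid A]\big)+\big(\mathbb E F(S^A)-\mathbb E F(S^P)\big)^2.\tag{2}
$$

### 2.4. Notations

We write $H(U\,|\,V)$ for the relative entropy of the law of $U$ with respect to the law of $V$, and use the same symbol for measures. Mutual information is $I(U;V)$, and logarithms are natural. For vectors, $|\cdot|$ is the $\ell_1$ norm. Outside the examples, $c$ and $C$ are positive constants that depend only on the parameters $q,\bar r,\kappa$ below. They may change from line to line.

## 3. Main Results

### 3.1. Assumptions

All results use the following two conditions.

- **(A1)** The state space has $q$ elements, and all coefficients $r^{\rm uni}$ and $r^{\rm pair}$ lie in $[0,\bar r]$. We set $\Lambda=q\bar r$.
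- **(A2)** Both systems start from the same deterministic configuration, which does not depend on $A$.

The graphon, the coefficients and the initial configuration may vary arbitrarily with $N$. A model is *noisy* if it also satisfies:

- **(A3)** There are $\kappa>0$ and a strongly connected directed graph $\mathcal T$ on $\mathcal S$ with two properties. If $(s,s')\in\mathcal T$, then $r^{\rm uni}_{k,s\to s'}\ge\kappa$ for all $k$. If $(s,s')\notin\mathcal T$, then all coefficients of $s\to s'$ vanish.

An SIS epidemic with spontaneous infections is noisy. So is a two-choice model of the form (1) with finite buffers, if every server also receives jobs of its own.

### 3.2. Distance Between the Two Systems

The first theorem compares the joint trajectories of all particles.

**Theorem 1 (Trajectories).** *Assume (A1) and (A2). For all $t\ge0$,*

$$
H\big(S^A_{[0,t]}\,\big|\,S^P_{[0,t]}\big)\le 4\log(3q)\,\Lambda^2\,\frac{Nt^2}{d^2}.
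$$

For noisy models, the configuration at a single time remains close for much longer.

**Theorem 2 (Configurations).** *Assume (A1)–(A3) and $d\ge\sqrt N$. For all $t\le d$,*

$$
H\big(S^A(t)\,\big|\,S^P(t)\big)\le C\,\frac{Nt}{d^2}.
$$

Both statements average over the graph. The next one passes to a single realization.

**Theorem 3 (Self-Averaging).** *Assume (A1) and (A2). Let $F$ be an observable on $[0,t]$, with $t>0$, and let $\phi=\mathbb E[F(S^A)\mid A]$. Then $\operatorname{Var}(\phi)\le\Lambda t/(2d)$, and for all $x>0$,*

$$
\mathbb P\big(|\phi-\mathbb E\phi|\ge x\big)\le2\exp\Big(-\frac{d\,x^2}{\Lambda t}\Big).
$$

The proofs are given in Sections 5.2–5.4.

### 3.3. Bounds on the Sampling Error

**Corollary 1 (Arbitrary Models).** *Under (A1) and (A2), every observable on $[0,t]$ satisfies*

$$
\mathcal E(F)\le\sqrt{\frac{\Lambda t}{2d}}+\sqrt{2\log(3q)}\;\frac{\Lambda t\sqrt N}{d}.
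$$

**Corollary 2 (Noisy Models).** *Assume (A1)–(A3) and $d\ge\sqrt N$. If the observable $F$ depends only on the configuration at time $t$, then $\mathcal E(F)\le C\sqrt{Nt}/d$.*

No continuity of $F$ is required. Hence any limit law for a statistic of the weighted system, however it is rescaled, also holds on the sampled graph, in probability over $A$. This applies to statistics of the trajectory when $t=o(d/\sqrt N)$. Under the assumptions of Corollary 2, it applies to statistics of the configuration when $t=o(d^2/N)$.

We finally return to the graphon mean field approximation $x^G$ of Allmeier and Gast (2024). Whenever it is defined, let

$$
b_N(t)=\max_{k,s}\big|\mathbb P(S^P_k(t)=s)-x^G_{k/N,s}(t)\big|
$$

be its bias for the weighted system.

**Corollary 3 (Bias on the Random Graph).** *Assume (A1), (A2) and $d=N\geq2$. For each $t>0$, with probability at least $1-2/N$,*

$$
\max_{k,s}\big|\mathbb P(S^A_k(t)=s\mid A)-x^G_{k/N,s}(t)\big|\le b_N(t)+C\sqrt{\frac{t\log N}{N}}+C\frac{t}{\sqrt N}.
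$$

*Under (A3), the last term can be dropped.*

Thus the extra bias caused by drawing the edges grows at most linearly in time, for all particles at once. Any exponential growth is confined to $b_N(t)$.

## 4. Examples and Lower Bounds

### 4.1. Rare Catalysts

#### 4.1.1. Model and Sharpness of the Rate

We use the catalyst process of Dionigi and Keliger (2025), with a vanishing fraction of catalysts when $t$ is large. There are three states: active, inert and catalyst. The only transition makes an active particle inert. It is triggered by a catalyst, with coefficient $1$.

**Proposition 1.** *Let $G\equiv1/2$, let $N$ be large and let $2\le t\le d/\sqrt N$. Start with $m=\lfloor N/t\rfloor$ catalysts and $n=N-m$ active particles. Then some observable of the number of active particles at time $t$ satisfies $\mathcal E(F)\ge c\,t\sqrt N/d$, with a universal $c>0$.*

*Proof.* Put $p=d/(2N)$ and $x=t/d\le N^{-1/2}$, so that $mpx\in[1/4,1/2]$. Distinct active particles are affected by disjoint sets of edges. The number of survivors is therefore $\mathrm{Bin}(n,a)$ in the weighted system and $\mathrm{Bin}(n,\bar a)$ in the sampled system, where

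$$
a=e^{-mpx},\qquad \bar a=(1-p+pe^{-x})^m.
$$

We have $\log(\bar a/a)=m\psi(x)$ with $\psi(x)=\log(1-p+pe^{-x})+px$. Here $\psi(0)=\psi'(0)=0$ and $p/(2e)\le\psi''\le p$ on $[0,1]$. It follows that $cx\le\bar a-a\le Cx$.

Let $F$ indicate that at least $j=\lceil na\rceil$ particles survive. For $u\in[a,\bar a]$ we have $|j-nu|\le C\sqrt n$, so the de Moivre–Laplace theorem gives

$$
\frac{\mathrm d}{\mathrm du}\mathbb P\big(\mathrm{Bin}(n,u)\ge j\big)=n\,\mathbb P\big(\mathrm{Bin}(n-1,u)=j-1\big)\ge c\sqrt N.
$$

Integrate over $[a,\bar a]$ and use (2). ∎

#### 4.1.2. Sharpness of the Horizon for Population Averages

At time $\sqrt N$, the discrepancy above concerns only about $\sqrt N$ particles. Two competing infections can make it macroscopic.

**Proposition 2.** *Let $d=N$. There are a fixed step graphon and a fixed model with the following property. For every large $N$ divisible by $10$, there are an initial configuration, a time $t=\mathcal O(\sqrt N)$ and a state $s$ such that the fraction $F$ of particles in state $s$ at time $t$ has $\mathcal E(F)\ge1/40$.*

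*Proof.* Let $G=1/2$ on $(0,1/2]^2$ and $G=1$ elsewhere. Put $m=\lfloor\sqrt N/K\rfloor$ and $t=N/m$, where $K$ is a large constant. The model has two types $j\in\{1,2\}$.

- The first half of the population starts with $jm$ catalysts and $N/5$ active particles of each type $j$. The rest are inert. A catalyst of type $j$ makes an active particle of type $j$ inert, with coefficient $2/j$.
- The second half starts with $N/5$ infected particles of each type. The rest are healthy. An infected particle transmits its type to a healthy one, with coefficient $2$. An active particle of type $j$ cures an infection of type $j$, with coefficient $1$.

Let $Ny_j$ and $n_j$ be the numbers of active and infected particles of type $j$. In the weighted system, every active particle becomes inert at rate $m/N$. By symmetry, $\mathbb En_1(t)=\mathbb En_2(t)$.

In the sampled system, the lifetimes of the active particles are independent. For $\tau\le t$,

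$$
\mathbb Ey_j(\tau)=\frac15e^{-m\tau/N}\cosh\Big(\frac{\tau}{jN}\Big)^{jm}=\frac15e^{-m\tau/N}\Big(1+\frac{m\tau^2}{2jN^2}\Big)+\mathcal O(m^{-2}),
$$

and $\operatorname{Var}(y_1(\tau)-y_2(\tau))\le1/N$. Hence $B=\int_0^t(y_1-y_2)\,\mathrm d\tau$ has standard deviation at most $K+o(1)$, while

$$
\mathbb EB\longrightarrow\frac{K^2}{20}\int_0^1u^2e^{-u}\,\mathrm du.
$$

Fix $K$ so that $\mathbb P(B\ge2)\ge0.995$ for large $N$. The same estimates show that $\mathbb E\int_0^t|y_1-y_2|\,\mathrm d\tau$ stays bounded.

All edges that meet the second half are present. The total $n=n_1+n_2$ therefore increases at rate $2n(N/2-n)/N$ and decreases at rate at most $n/5$. Below $N/4$, each jump is upward with probability at least $5/7$. By the gambler's ruin estimate, an excursion below $N/4$ reaches $N/8$ with exponentially small probability. The expected number of jumps is $\mathcal O(N^{3/2})$, so $n\ge N/8$ on $[0,t]$ with probability $1-o(1)$.

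Now consider $w=n_1/n$ while $n\geq N/8$. Infections contribute no drift to $w$, and cures contribute

$$
-\frac n{n-1}\,w(1-w)(y_1-y_2).
$$

The martingale part has quadratic variation $\mathcal O(t/N)=o(1)$ in mean. Grönwall's lemma gives $w(t)-1/(1+e^B)\to0$ in probability.

With probability at least $0.99$, we thus have $w(t)\le1/4$ and $(n_2-n_1)/N\ge1/16$. Since always $(n_2-n_1)/N\ge-1/2$, its mean exceeds $1/20$. So the mean of one of the fractions $n_j/N$ differs by at least $1/40$ between the two systems. ∎

### 4.2. A Noisy Oscillator

#### 4.2.1. Model and Drift

We use a rock–paper–scissors model with mutations, of the kind studied by Szczesny et al. (2013). The states are a vacant state and three species $j\in\mathbb Z/3\mathbb Z$. The pairwise transitions are as follows.

- A vacant particle becomes $j$ on meeting $j$, with coefficient $1$.
- A particle $j$ becomes vacant on meeting $j-1$, with coefficient $3$.
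- A particle $j$ becomes $j+1$ or $j-1$ on meeting any particle, each with coefficient $\mu$.

In addition, every change of state occurs unilaterally at rate $\kappa$, so (A3) holds.

Take $d=N$ and $G\equiv p$. The vector $X^p$ of species fractions in the weighted system is a Markov chain with drift $pV+\kappa\tilde V+\mathcal O(1/N)$, where

$$
V_j(x)=x_j(1-x_0-x_1-x_2-3x_{j-1})+\mu(x_{j-1}+x_{j+1}-2x_j),\qquad \tilde V_j(x)=1-4x_j.
$$

The next lemma says that this system is a clock whose speed depends on $p$. It is proved in Appendix A.2.

**Lemma 1 (Phase).** *There are $\mu,\kappa>0$ such that $V/2+\kappa\tilde V$ has a hyperbolic attracting cycle $\Gamma$. It has an angular frequency $\omega>0$ and a smooth phase map $\Theta:U\to\mathbb R/2\pi\mathbb Z$ on a neighborhood $U$. Moreover, there are constants $b_1,b_2,C_0>0$ with the following properties.*

*Fix $K$. Let $p=1/2+\eta$ with $0\le\eta\le K/\sqrt N$, and let $X^p(0)$ be within $\mathcal O(1/N)$ of $\Gamma$. With probability $1-o(1)$, uniformly in $\eta$, the chain stays in any given neighborhood of $\Gamma$ up to time $N$. For large $N$ and $t\le N$, on the event that it stays in $U$,*

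$$
\Theta(X^p(t))=\Theta(X^p(0))+\omega t+\eta t\,\bar b+\xi\pmod{2\pi},\tag{3}
$$

*where $\bar b$ and $\xi$ are random variables with $b_1\le\bar b\le b_2$ and $\mathbb E\xi^2\le C_0^2\,t/N$.*

#### 4.2.2. Sharpness of the Rate and the Horizon

**Proposition 3.** *For the model and initial condition of Lemma 1, there are $c,\delta_0>0$ such that the following hold.*

*(i) For large $N$ and $1\le t\le\delta_0N$, there are $p\in[1/2,3/4]$, depending on $N$ and $t$, and an observable $F$ of the species fractions at time $t$, such that $\mathcal E(F)\ge c\sqrt{t/N}$ for $G\equiv p$.*

*(ii) Let $G\equiv1/2$, fix $\delta\in(0,\delta_0]$, and let $F_j$ be the fraction of species $j$ at time $\delta N$. Then $\liminf_N\max_j\mathcal E(F_j)>0$.*

*Proof.* Put $\varepsilon=\sqrt{t/N}$, $\eta=K/\sqrt{tN}$ and $p_1=1/2+\eta$, so that $\eta t=K\varepsilon$. We choose $K$ large and then $\delta_0$ small. Let $\theta^*=\Theta(X^p(0))+\omega t$, which does not depend on $p$.

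For an observable $F$ of the configuration at time $t$, let $\alpha(p)=\mathbb EF(S^A)$ when $G\equiv p$. By Theorem 2 and Pinsker's inequality, $\alpha(p)$ is within $C_1\varepsilon$ of the weighted expectation, with $C_1$ independent of $K$ and $p$. Note also that $\phi=\mathbb E[F(S^A)\mid A]$, as a function of $A$, does not depend on $p$.

(i) Let $F$ indicate that the vector of fractions lies in $U$ and has phase within $Kb_1\varepsilon/2$ of $\theta^*$. Choose $K$ and $\delta_0$ such that

$$
4C_0^2\le (Kb_1)^2/20,\qquad 2Kb_2\sqrt{\delta_0}\le\pi,\qquad C_1\sqrt{\delta_0}\le1/10.
$$

By (3) and Chebyshev's inequality, the weighted expectation of $F$ is at least $0.9$ at $p=1/2$ and at most $0.1$ at $p_1$. Hence $|\alpha'(p)|\ge0.6/\eta$ for some $p\in[1/2,p_1]$. On the other hand, the Cauchy–Schwarz inequality and (2) give

$$
|\alpha'(p)|=\frac{|\operatorname{Cov}(\phi,\sum_eA_e)|}{p(1-p)}\le2N\,\mathcal E(F).
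$$

Therefore $\mathcal E(F)\ge0.3\,\varepsilon/K$.

(ii) Now $\varepsilon=\sqrt\delta$ is fixed. Parametrize the cycle by its phase as $\Gamma(\theta)$. The derivative of this parametrization does not vanish, and Lemma 1 gives $X^p(t)-\Gamma(\Theta(X^p(t)))\to0$ in probability. A Taylor expansion at $\theta^*$ and (3) yield

$$
\big|\mathbb EX^{p_1}(t)-\mathbb EX^{1/2}(t)\big|\ge c\,(Kb_1-2C_0)\varepsilon-CK^2\varepsilon^2-o(1),
$$

with $c,C$ independent of $K$. For $K$ large and $\delta_0$ small, some $F=F_j$ thus satisfies $|\alpha(p_1)-\alpha(1/2)|\ge\varepsilon$.

Let $L$ be the likelihood ratio of the graph with density $p_1$ with respect to the graph with density $1/2$. Under the latter law,

$$
\mathbb EL^2=(1+4\eta^2)^{\binom N2}\le e^{2K^2/\delta}.
$$

Hence $\varepsilon\le|\operatorname{Cov}(\phi,L)|\le e^{K^2/\delta}\,\mathcal E(F_j)$. ∎

The oscillator also shows that the horizon $N$ cannot be derived from the operator distance between graph and graphon alone. The constant weights $1/2+N^{-1/2}$ are at distance $\mathcal O(N^{-1/2})$ from $G\equiv1/2$. Yet by (3) they shift the phase by a constant already at time $\sqrt N/b_2$.

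## 5. Proofs

### 5.1. Preliminaries

For $a,b\ge0$, let $h(a|b)=a\log(a/b)-a+b$, with $h(0|b)=b$. This function is nonnegative, jointly convex and homogeneous of degree one, hence subadditive. Also $h(a|b)\le(a-b)^2/b$. For $a,b\in[0,1]$,

$$
h(a|b)\le h(a|b)+h(1-a|1-b)=H\big(\mathrm{Bernoulli}(a)\,|\,\mathrm{Bernoulli}(b)\big).\tag{4}
$$

We use two standard facts on jump processes with finitely many states (Brémaud 1981). First, the intensity of a transition in a smaller filtration is the conditional expectation of its intensity in a larger one.

Second, consider two processes with the same initial state. Suppose that their transitions $j$ have bounded intensities $\alpha_j$ and $\beta_j$, given as functions of the observed past, and that $\alpha_j$ is at most a constant times $\beta_j$. Then their relative entropy on $[0,t]$ equals

$$
\mathbb E\int_0^t\sum_jh(\alpha_j|\beta_j)\,\mathrm d\tau,\tag{5}
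$$

where the expectation is taken under the first law.

We also use that, for every probability measure $\nu$,

$$
I(U;V)\le\mathbb E\,H\big(\mathrm{Law}(V\mid U)\,\big|\,\nu\big).\tag{6}
$$

The first lemma reduces the comparison of the two systems to information about single edges.

**Lemma 2.** *Under (A1) and (A2),*

$$
H\big(S^A_{[0,t]}\,|\,S^P_{[0,t]}\big)\le\frac{2\Lambda}d\int_0^t\sum_eI\big(A_e;S^A_{[0,\tau]}\big)\,\mathrm d\tau,\tag{7}
$$

$$
H\big(S^A(t)\,|\,S^P(t)\big)\le\frac{2\Lambda}d\int_0^t\sum_eI\big(A_e;S^A(\tau)\big)\,\mathrm d\tau.\tag{8}
$$

*Proof.* Let $W$ be symmetric and vanish wherever $P$ does. By (1) and the subadditivity and homogeneity of $h$, for every $\sigma$,

$$
\sum_{k,s}h\big(\lambda^W_{k,s}(\sigma)\,\big|\,\lambda^P_{k,s}(\sigma)\big)\le\frac{2\Lambda}d\sum_eh(W_e|P_e).\tag{9}
$$

If $W=\mathbb E[A\mid V]$ for a random variable $V$, then (4) gives $\mathbb E\,h(W_e|P_e)\le I(A_e;V)$.

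The rates (1) are affine in the matrix. In its own filtration, $S^A$ therefore has intensities $\lambda^W$ with $W=\mathbb E[A\mid S^A_{[0,\tau)}]$. Now (5) and (9) give (7).

For (8), put $W(\tau,\sigma)=\mathbb E[A\mid S^A(\tau)=\sigma]$, with $W(\tau,\sigma)=P$ if the conditioning event is null. Then

$$
\mathbb E\big[\mathbf 1_{\{S^A(\tau)=\sigma\}}\lambda^A_{k,s}(\sigma)\big]=\mathbb P(S^A(\tau)=\sigma)\,\lambda^{W(\tau,\sigma)}_{k,s}(\sigma).
$$

Average the forward equations over $A$. The identity shows that the law of $S^A(\tau)$ solves the forward equation of the time-inhomogeneous Markov chain $\tilde S$ with rates $\lambda^{W(\tau,\sigma)}_{k,s}(\sigma)$. By uniqueness, $\tilde S(\tau)$ and $S^A(\tau)$ have the same law for each $\tau$. By data processing, the left side of (8) is at most $H(\tilde S_{[0,t]}\,|\,S^P_{[0,t]})$. We conclude with (5) and (9) as before. ∎

### 5.2. Proof of Theorem 1

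The theorem follows by inserting the next bound into (7).

**Lemma 3 (Information in the Trajectory).** *Under (A1) and (A2),*

$$
\sum_eI\big(A_e;S^A_{[0,t]}\big)\le I\big(A;S^A_{[0,t]}\big)\le4\log(3q)\,\Lambda\,\frac{Nt}d.
$$

*Proof.* The first inequality holds because the edges are independent. Apply (6) with $\nu$ the law of $S^P_{[0,t]}$, and then apply (5) for each fixed graph. This gives

$$
I\big(A;S^A_{[0,t]}\big)\le t\sum_s\mathbb E\max_\sigma\sum_kh\big(\lambda^A_{k,s}(\sigma)\,\big|\,\lambda^P_{k,s}(\sigma)\big).\tag{10}
$$

Fix $s$ and $\sigma$. Define

$$
U^+_k=\frac1{\bar r}\sum_{l>k}A_{kl}\,r^{\rm pair}_{k,l,\sigma_k\to s,\sigma_l},
$$

and define $U^-_k$ in the same way with $l<k$. Put $L^\pm_k(\sigma)=h(U^\pm_k\,|\,\mathbb EU^\pm_k)$. By subadditivity, the $k$-th term in (10) is at most $(\bar r/d)(L^+_k+L^-_k)$.

Each $U_k^\pm$ is a sum of independent variables with values in $[0,1]$. The Chernoff bounds for its two tails give $\mathbb P(L^\pm_k\ge x)\le2e^{-x}$, so $\mathbb E\exp(L^\pm_k/2)\le3$. For a fixed sign, the variables $L_k^\pm$, $k\in[N]$, involve disjoint sets of edges and are independent. By Jensen's inequality,

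$$
\mathbb E\max_\sigma\sum_kL^\pm_k(\sigma)\le2\log\sum_\sigma\mathbb E\exp\Big(\frac12\sum_kL_k^\pm(\sigma)\Big)\le2N\log(3q).
$$

Summing over the two signs and the $q$ values of $s$ completes the proof. ∎

### 5.3. Proof of Theorem 2

In a noisy model, the endpoints of an edge forget its effect in a bounded time. The other particles can remember it, but they learn about it very slowly. These two contributions are the first two terms in the next lemma, which is proved in Appendix A.1.

**Lemma 4 (Information in the Configuration).** *Under (A1)–(A3), for every pair $e$ and every $\tau\ge1$,*

$$
I\big(A_e;S^A(\tau)\big)\le CP_e\Big(\frac1{d^2}+\frac\tau{d^3}\Big)+C\exp(-cd).
$$

We have $\sum_eP_e\le Nd$. Since $N\le d^2$, the quantity $N^2\exp(-cd)$ is bounded. For $1\le\tau\le d$, Lemma 4 therefore gives

$$
\sum_eI\big(A_e;S^A(\tau)\big)\le CN/d.
$$

For $\tau\le1$, the same bound follows from Lemma 3 and data processing. Inserting it into (8) proves Theorem 2. ∎

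### 5.4. Proof of Theorem 3

We construct the process from Poisson clocks that are independent of $A$. Each triple $(k,l,s)$ with $k\neq l$ has a clock of rate $\bar r/d$. When it rings in configuration $\sigma$, particle $k$ moves to $s$ with probability $A_{kl}r^{\rm pair}_{k,l,\sigma_k\to s,\sigma_l}/\bar r$. Unilateral transitions have their own clocks.

Let $\mathcal J$ be the set of pairs $\{k,l\}$ for which some clock $(k,l,s)$ or $(l,k,s)$ rings in $[0,t]$. This set is independent of $A$, and $\mathbb P(e\in\mathcal J)\le\beta:=2\Lambda t/d$. The construction reads only the entries of $A$ in $\mathcal J$. Hence

$$
\phi=\sum_Jw_J\,g_J,\qquad w_J=\mathbb P(\mathcal J=J),
$$

where $g_J\in[0,1]$ is a function of $(A_e)_{e\in J}$.

The inequality of Finner (1992) concerns nonnegative functions $f_J$ of the independent variables $(A_e)_{e\in J}$. It states that

$$
\mathbb E\prod_Jf_J^{c_J}\le\prod_J(\mathbb Ef_J)^{c_J}
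$$

whenever $c_J\geq0$ and $\sum_{J\ni e}c_J\le1$ for each $e$. We apply it with $c_J=w_J/\beta$ and $f_J=\exp(\theta\beta(g_J-\mathbb Eg_J))$, where $\theta\in\mathbb R$. Hoeffding's lemma gives $\mathbb Ef_J\le\exp(\theta^2\beta^2/8)$, and so

$$
\mathbb E\exp\big(\theta(\phi-\mathbb E\phi)\big)\le\exp(\theta^2\beta/8).
$$

Thus $\phi$ is sub-Gaussian with variance proxy $\Lambda t/(2d)$, which gives both claims. ∎

### 5.5. Proof of Corollaries 1–3

Pinsker's inequality bounds $|\mathbb EF(S^A)-\mathbb EF(S^P)|$ by $\sqrt{H/2}$, where $H$ is the relative entropy in Theorem 1 or Theorem 2. Together with (2) and Theorem 3, this proves Corollary 1, and Corollary 2 for $t\le d$. For $t>d$, Corollary 2 is trivial because $\sqrt{Nt}/d\ge1$.

For Corollary 3, apply Theorem 3 to the $qN$ observables $\mathbf 1_{\{S_k(t)=s\}}$ with $x^2=\Lambda t\log(qN^2)/N$. By a union bound, the probability that one of the conditional means deviates by $x$ or more is at most $2/N$. Adding the bound on the means and $b_N(t)$ gives the claim. ∎

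## 6. Conclusion

A random graph drawn from a graphon can be replaced by its weights long after the mean field approximation may have failed. For dense graphs and bounded rates, the replacement is valid for times $o(\sqrt N)$ in every model. For noisy models observed at a single time, it is valid for times $o(N)$. Neither horizon can be extended in general.

Our arguments need the initial state and the observable to be chosen independently of the graph. They also use that the rates are affine in the adjacency matrix and that only one particle moves at a time. Degree-normalized rates and simultaneous jumps are therefore not covered. We have shown that the bound for noisy models is sharp only for $d=N$. Whether its horizon $d^2/N$ is optimal for $\sqrt N\ll d\ll N$ remains open.

## Appendix A. Lemmas

### A.1. Information About One Edge (Lemma 4)

Since $I(A_e;\cdot)\le\log2$, we may assume that $d$ exceeds a large constant. Let $e=\{k,l\}$, and let $A_{-e}$ denote the other entries of $A$. By independence of the edges,

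$$
I\big(A_e;S^A(\tau)\big)\le I\big(A_e;S^A(\tau)\mid A_{-e}\big).
$$

Expected degrees are at most $d$. The probability that $k$ or $l$ has more than $2d$ neighbors in $A_{-e}$ is thus at most $2\exp(-d/3)$, and this event is absorbed in the last term of the lemma. We fix $A_{-e}$ outside this event. We write $\mathbb P^a$ and $\mathbb E^a$ for the law of the process and its expectation when $A_e=a\in\{0,1\}$.

**Step 1: Filtering the endpoints.** Let $Z=(S_k,S_l)$, and let $Y$ be the configuration of the other particles. Under $\mathbb P^a$, the jump rates of $Z$ at time $u$ form a generator $Q^a_u$ on $\mathcal S^2$ that is a function of $Y(u)$. The entries of $Q^1_u-Q^0_u$ are $\mathcal O(1/d)$.

Let $j$ range over the transitions of $Y$ that are currently allowed by $\mathcal T$. The rate of $j$ does not depend on $a$. As a function of the value $z$ of $Z$, write it as $m_j(1+v_j(z))$, where $m_j\ge\kappa$ is its minimum over $z$. Both $m_j$ and $v_j\geq0$ depend on $Y$.

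By (1), $m_j\|v_j\|_\infty\le2\bar r/d$. Moreover, $v_j=0$ unless the moving particle is one of the at most $4d$ neighbors of $k$ or $l$. Hence

$$
\|v_j\|_\infty\le\frac Cd\le1,\qquad\sum_jm_j\|v_j\|_\infty^2\le\frac Cd.\tag{11}
$$

Let the row vector $\pi^a_u$ be the conditional law of $Z(u)$ given $Y_{[0,u]}$ under $\mathbb P^a$. Let $\nu_j$ count the transitions $j$. Under $\mathbb P^a$, in the filtration of $Y$, the processes

$$
M^a_j=\nu_j-\int m_j(1+\pi^av_j)\,\mathrm du
$$

are orthogonal martingales with $\mathrm d\langle M^a_j\rangle\le2m_j\,\mathrm du$. Since $Y$ and $Z$ never jump together, the filtering equation (Brémaud 1981, Chapter IV) reads

$$
\mathrm d\pi^a=\pi^aQ^a\,\mathrm du+\sum_jg_j(\pi^a_-)\,\mathrm dM^a_j,\qquad g_j(\pi)(z)=\pi(z)\,\frac{v_j(z)-\pi v_j}{1+\pi v_j}.\tag{12}
$$

This equation defines both $\pi^0$ and $\pi^1$ as functions of the path of $Y$. For probability vectors $\pi,\pi'$,

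$$
|g_j(\pi)|\le\|v_j\|_\infty,\qquad|g_j(\pi)-g_j(\pi')|\le3\|v_j\|_\infty|\pi-\pi'|.\tag{13}
$$

We have $\mathrm dM^0_j=\mathrm dM^a_j+m_j(\pi^a-\pi^0)v_j\,\mathrm du$. By (11)–(13), for either value of $a$,

$$
\mathrm d\pi^0=\pi^0Q^0\,\mathrm du+\sum_jg_j(\pi^0_-)\,\mathrm dM^a_j+\mathcal O(1/d)\,\mathrm du,\tag{14}
$$

where the last term is bounded deterministically.

**Step 2: Mixing of the endpoints.** For a given path of $Y$, let $\Phi(u,u')$ be the transition matrix generated by $Q^0$ on $[u,u']$. The total jump rate of $Q^0$ is at most $6\Lambda$. By (A3), any two elements of $\mathcal S^2$ are joined by a path of at most $2q$ transitions, each of rate at least $\kappa$. Every entry of $\Phi(u,u+1)$ is therefore at least

$$
\gamma=\exp(-6\Lambda)\min_{0\le n\le2q}\kappa^n/n!>0.
$$

In particular, $|w\,\Phi(u,u+1)|\le(1-\gamma)|w|$ if the entries of $w$ sum to zero.

Suppose that $w_u=w_{u_0}+\int_{u_0}^uwQ^0+R_u$ on an interval $[u_0,u_1]$ of length at most one. Variation of constants, applied to $w-R$, gives the pathwise bound

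$$
\big|w_{u_1}-w_{u_0}\Phi(u_0,u_1)\big|=\Big|R_{u_1}+\int_{u_0}^{u_1}R_uQ^0_u\Phi(u,u_1)\,\mathrm du\Big|\le C\sup_{[u_0,u_1]}|R|.\tag{15}
$$

**Step 3: The two filters stay close.** Put $\Delta=\pi^1-\pi^0$ and

$$
D=\sup_{u\geq 0}\big(\mathbb E^1|\Delta_u|^2\big)^{1/2}\le2.
$$

Subtracting (14) from (12), with $a=1$, gives

$$
\mathrm d\Delta=\Delta Q^0\,\mathrm du+\sum_j\big(g_j(\pi^1_-)-g_j(\pi^0_-)\big)\,\mathrm dM^1_j+\mathcal O(1/d)\,\mathrm du.
$$

By (11) and (13), the predictable variation of each coordinate of the martingale term grows at rate at most $C|\Delta|^2/d$. On an interval of length at most one, Doob's inequality thus bounds the $L^2(\mathbb P^1)$ norm of $\sup|R|$ in (15) by $C/d+CD/\sqrt d$.

Apply (15) on $[u-1,u]$ if $u\ge1$. If $u<1$, apply it on $[0,u]$ and use $\Delta_0=0$. Taking the supremum over $u$, we obtain

$$
D\le(1-\gamma)D+\frac Cd+\frac{CD}{\sqrt d}.
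$$

Since $d$ is large, $D\le C/d$.

**Step 4: The filter $\pi^0$ is bounded below.** We use Freedman's inequality in continuous time (van de Geer 1995, Lemma 2.1). It states that a martingale $M$ started at zero, with jumps at most $b$ in absolute value and predictable variation at most $v$, satisfies

$$
\mathbb P(\sup|M|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).
$$

For each coordinate of the martingale in (14) on $[\tau-1,\tau]$, we can take $b=v=C/d$. All entries of $\pi^0_{\tau-1}\Phi(\tau-1,\tau)$ are at least $\gamma$. By (15), the event $\mathcal B=\{\min_z\pi^0_\tau(z)<\gamma/2\}$ therefore satisfies

$$
\mathbb P^a(\mathcal B)\le C\exp(-cd)\qquad(a=0,1).
$$

**Step 5: Conclusion.** With $A_{-e}$ still fixed, data processing and the chain rule give

$$
I\big(A_e;S^A(\tau)\big)\le I\big(A_e;Y_{[0,\tau]}\big)+I\big(A_e;Z(\tau)\mid Y_{[0,\tau]}\big).
$$

For the first term, apply (6) with $\nu$ the law of $Y_{[0,\tau]}$ under $\mathbb P^0$. By (5), the bound $h(a|b)\le(a-b)^2/b$, and (11),

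$$
I\big(A_e;Y_{[0,\tau]}\big)\le P_e\,\mathbb E^1\int_0^\tau\sum_jm_j(\Delta_uv_j)^2\,\mathrm du\le CP_e\frac{\tau D^2}d\le CP_e\frac\tau{d^3}.
$$

For the second term, condition on the path of $Y$. On $\mathcal B$, we bound the information by $\log2$. Outside $\mathcal B$, inequality (6) with $\nu=\pi^0_\tau$ bounds it by

$$
\mathbb P(A_e=1\mid Y_{[0,\tau]})\,H(\pi^1_\tau\,|\,\pi^0_\tau)\le\frac2\gamma\,\mathbb P(A_e=1\mid Y_{[0,\tau]})\,|\Delta_\tau|^2.
$$

The expectation of the right side is $(2/\gamma)P_e\,\mathbb E^1|\Delta_\tau|^2\le CP_e/d^2$. Adding the three contributions and averaging over $A_{-e}$ proves the lemma. ∎

### A.2. Phase of the Oscillator (Lemma 1)

**The cycle.** Put $\zeta=\exp(2\pi i/3)$, $\rho=\sum_jx_j$ and $z=\sum_j\zeta^jx_j$. In these coordinates, $\dot x=V(x)$ becomes

$$
\dot\rho=\rho-2\rho^2+|z|^2,\qquad\dot z=\big(1-3\mu-(2+\zeta)\rho\big)z-\bar\zeta\,\bar z^2.
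$$

The equilibrium $(\rho,z)=(1/2,0)$ has eigenvalues $-1$ and $1/4-3\mu\pm i\sqrt3/4$. At $\mu=1/12$, the center manifold is $\rho=1/2+|z|^2+\mathcal O(|z|^3)$, and the equation on it is

$$
\dot z=-\tfrac{i\sqrt3}4z-\bar\zeta\,\bar z^2-(2+\zeta)z|z|^2+\mathcal O(|z|^4).
$$

There is no term in $z^2$ or $z\bar z$. The first Lyapunov coefficient therefore has the sign of $-\operatorname{Re}(2+\zeta)<0$, and the Hopf bifurcation is supercritical (Kuznetsov 2004, Section 3.5). We fix $\mu$ slightly below $1/12$. Then $V$ has a hyperbolic attracting cycle in the interior of the simplex.

**The phase.** For small $\kappa\geq0$, the cycle persists as a hyperbolic attracting cycle $\Gamma$ of $V/2+\kappa\tilde V$. Its asymptotic phase $\Theta$ is smooth near $\Gamma$ (Guckenheimer 1975) and satisfies

$$
\nabla\Theta\cdot(V/2+\kappa\tilde V)=\omega.
$$

On $\Gamma$, the gradient $\nabla\Theta$ is the periodic solution of the adjoint variational equation with this normalization. It therefore depends continuously on $\kappa$. At $\kappa=0$ we have $\nabla\Theta\cdot V=2\omega>0$. We can thus fix $\kappa>0$ and a neighborhood $U$ of $\Gamma$ such that $\Theta$ is smooth near the closure of $U$ and

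$$
0<b_1\le\nabla\Theta\cdot V\le b_2\quad\text{on }U.
$$

**The chain stays near the cycle.** Let $U'$ be a neighborhood of $\Gamma$. There are $\epsilon,T>0$ with the following property. Started within $2\epsilon$ of $\Gamma$, the flow of $V/2+\kappa\tilde V$ stays at distance more than $\epsilon$ from the complement of $U'$, and it is within $\epsilon$ of $\Gamma$ at time $T$.

The drift of $X^p$ differs from this vector field by $\mathcal O(N^{-1/2})$. Its martingale part on $[0,T]$ has jumps and predictable variation $\mathcal O(1/N)$. By Freedman's inequality and Grönwall's lemma, as in Darling and Norris (2008), the chain stays within $\epsilon$ of the flow on $[0,T]$ except with probability $C\exp(-cN)$. The Markov property and a union bound over $\lceil N/T\rceil$ intervals show that it stays in $U'$ up to time $N$ with probability $1-o(1)$.

**The phase equation.** Until the chain leaves $U$, lift $\Theta(X^p)$ to a real-valued process with jumps $\mathcal O(1/N)$. By Taylor's formula, its drift is

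$$
\omega+\eta\,\nabla\Theta\cdot V+\mathcal O(1/N),
$$

and the predictable variation of its martingale part grows at rate $\mathcal O(1/N)$. The constants are uniform in $p\le3/4$.

Let $\bar b$ be the time average of $\nabla\Theta\cdot V$, and let $\xi$ be the martingale plus the integrated remainder. Both are taken up to time $t$ or the exit time, whichever comes first. Then (3) holds, and for $t\le N$,

$$
\mathbb E\xi^2\le C\Big(\frac tN+\frac{t^2}{N^2}\Big)\le C_0^2\,\frac tN. \qquad ∎
$$
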